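\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Tail sums of eigenvalues beyond the bulk edge for random matrices with general covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the GUE and the white Wishart matrix, the expected number of eigenvalues above the bulk edge stays bounded as the dimension grows. We prove a nonasymptotic form of this fact for an $N\times N$ Hermitian Gaussian matrix with any mean and covariance. The edge is given by Lehner's variational formula. The expected number is at most $CN\eps$, where $\eps$ is computed from the mean, the covariance and a trial matrix in that formula. Beyond the edge it decays at the Tracy--Widom rate, up to distances of the order of the spectral radius of the noise in the free model. For sums of GUE or GOE matrices with arbitrary $d\times d$ Hermitian coefficients the bound is $Cd$, which is sharp up to the absolute constant $C$. The method extends to sums of small independent matrices and to matrices with bounded independent entries. The latter extension proves the self-adjoint case of a small deviation inequality conjectured by Brailovskaya and van Handel.
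\end{abstract}

\section{Introduction}

This paper bounds the expected number of eigenvalues of a random Hermitian matrix that lie above its bulk spectrum, and the sums of powers of their excesses. The bounds hold in every dimension and allow the entries to be dependent. Such eigenvalues are the false discoveries of a rule that keeps all principal components above the edge, and Section \ref{sec:app} returns to this use.

For an $N\times N$ Hermitian matrix $X$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, put
\[
T^q(t)=\sum_{j=1}^N(\lambda_j-t)_+^q\quad(q>0),\qquad T^0(t)=\#\{j:\lambda_j>t\}.
\]
\citet{J18} showed that the GUE, scaled to have edge $2$, satisfies $\E T^q(2)\sim c_qN^{-2q/3}$ with $c_0\approx0.031$. He obtained the analogue for the real white Wishart matrix, with $c_0\approx0.17$. His proofs use exact one-point functions, which are rarely available once the entries are dependent, heteroscedastic or non-Gaussian.

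The edge itself does have a general description. Write $X=A_0+W$ with $A_0=\E X$, let
\[
S(Q)=\E(WQW),\qquad \sigma^2=\|S(I)\|,
\]
and let $v^2$ be the operator norm of the covariance matrix of the $N^2$ entries. The GUE has $\sigma=1$ and $v^2=1/N$. By \citet{L99}, the operator-valued semicircular element with the mean and covariance of $X$ has upper spectral edge
\begin{equation}\label{eq:lehner}
\lambda_+=\inf_{M\succ0}\lambda_{\max}\big(A_0+M^{-1}+S(M)\big).
\end{equation}
We take \eqref{eq:lehner} as the definition, and use no free probability. If $A_0=0$ then $\lambda_+\le2\sigma$, with equality when $S(I)=\sigma^2I$.

For every Gaussian $X$, \citet{BBvH} and \citet{BCSvH} place $\E\lambda_1$ within $C(\sigma v)^{1/2}(\log N)^{3/4}$ of $\lambda_+$. \citet{BvH24} transfer such bounds to sums of independent matrices. For the GUE the error is about $N^{-1/4}$, whereas a bound on $\E T^0(\lambda_+)$ needs accuracy $N^{-2/3}$ without logarithms. For polynomials with matrix coefficients in classical Gaussian ensembles of size $n$, \citet{CGvH} reach the scale $n^{-1/2}$, up to a logarithm. \citet{CY26} treat the linear case by Gaussian comparison. \citet{AEKS} prove Tracy--Widom limits for correlated entries, assuming a lower bound on the covariance and decay of correlations.

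The closest earlier result is that of \citet{BvHx}. For independent, symmetrically distributed, subgaussian entries they obtain bounds on the Tracy--Widom scale above $2\sigma$, through moment estimates that also control the count. They conjecture an extension to bounded centered entries without symmetry. They also show that $2\sigma$ cannot simply be replaced by $\lambda_+$ in bounds of this type.

Our main result, Theorem \ref{thm:gauss}, attaches to each trial matrix $M$ in \eqref{eq:lehner} a level $\lambda$ and a parameter $\eps$. For Gaussian $X$ it states that
\begin{equation}\label{eq:main}
\E T^0(\lambda+2\sigma u)\le CN\eps\exp(-cu^{3/2}/\eps),\qquad 0\le u\le1 .
\end{equation}
The following table lists cases in which we prove \eqref{eq:main} with absolute constants. In the last two rows, $L$ bounds the norm of each summand and the modulus of each entry, respectively.
\begin{center}
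\begin{tabular}{lcc}
Model & $\lambda$ & $\eps$\\ \hline
centered Gaussian, any covariance & $2\sigma$ & $v^2/\sigma^2$\\
$a_0\otimes I+\sum a_s\otimes H_s$, with $H_s$ GUE or GOE of size $n$ & $\lambda_+$ & $2/n$\\
sum of independent centered matrices & $2\sigma$ & $v^2/\sigma^2+L/\sigma$\\
independent centered entries & $2\sigma$ & $L^2/\sigma^2$
\end{tabular}
\end{center}

The proof lets $W$ act on random vectors and restricts it to those of chaos order at most $K$. The resolvent of this restriction lies between two deterministic matrix continued fractions whose arguments differ by $O(\eps K)$. After a normalization, no such continued fraction has a heavier edge than the semicircle. A polynomial of degree less than $K$ then gives the count, with $K\approx\eps^{-1/3}$.

Several ingredients are familiar. The splitting into raising, lowering and level-preserving parts is the quantum decomposition \citep{HO07}, and \citet{HP93} used its free version to bound norms. Controlling crossings by the covariance is the idea of \citet{T18} and \citet{BBvH}. The passage from polynomials to counts is in the spirit of \citet{Le07} and \citet{S07}.

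Throughout, $C$ and $c$ are positive absolute constants unless a dependence is indicated, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $\sigma>0$.

\section{The Gaussian case}\label{sec:gauss}

Let $W=\sum_\alpha g_\alpha A_\alpha$, a finite sum with independent standard normal $g_\alpha$ and Hermitian $A_\alpha$. Then $S(Q)=\sum A_\alpha QA_\alpha$, and $v^2$ is the largest eigenvalue of the matrix $(\Tr A_\alpha A_\beta)$.

Fix a $*$-algebra $\cA$ of $N\times N$ matrices that contains $I$ and $A_0$ and is mapped into itself by $S$. The algebra of all matrices is always a possible choice. Call $(\lambda,M,\eps)$ \emph{admissible} if $M\in\cA$ is positive definite, $\eps>0$,
\begin{equation}\label{eq:B}
B:=\lambda I-A_0\succeq M^{-1}+S(M),
\end{equation}
and, for all $Q\in\cA$ with $0\preceq Q\preceq M$ and all vectors $x_\alpha\in\C^N$,
\begin{equation}\label{eq:cross}
\Big|\sum_{\alpha,\beta}\ip{A_\alpha x_\beta}{QA_\beta x_\alpha}\Big|\le\eps\sum_\alpha\ip{x_\alpha}{Bx_\alpha}.
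\end{equation}
Condition \eqref{eq:B} says that $M$ certifies $\lambda\ge\lambda_+$. Condition \eqref{eq:cross} depends on $W$ only through its covariance, since two families $(A_\alpha)$ with the same covariance differ by an orthogonal matrix after padding with zeros. By Cauchy--Schwarz and \eqref{eq:B}, it always holds with $\eps=1$.

\begin{thm}\label{thm:gauss}
Let $X=A_0+W$ be Gaussian and let $(\lambda,M,\eps)$ be admissible.

\noindent(a) For $0\le u\le1$,
\[
\E T^0(\lambda+2\sigma u)\le CN\eps\exp(-cu^{3/2}/\eps).
\]
(b) For $q\ge0$, with $C_q$ depending only on $q$,
\[
\E T^q(\lambda)\le C_q\,N\eps\,(\sigma\eps^{2/3})^q .
\]
\end{thm}

\begin{cor}\label{cor:ex}
(a) If $\lambda$ and $M\succ0$ satisfy \eqref{eq:B}, then \eqref{eq:cross} holds for all $0\preceq Q\preceq M$ with $\eps=v^2\|M\|\,\|B^{-1}\|$. In particular, every centered Gaussian matrix satisfies
\[
\E T^0\big(2\sigma(1+u)\big)\le C\,\frac{Nv^2}{\sigma^2}\exp\Big(-\frac{c\sigma^2u^{3/2}}{v^2}\Big),\qquad 0\le u\le 1 .
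\]
(b) Let $a_0,\dots,a_l$ be Hermitian $d\times d$ matrices. Let $H_1,\dots,H_l$ be independent copies of an $n\times n$ GUE or GOE matrix $H$, scaled so that $\E H^2=I$. Put
\[
X=a_0\otimes I+\sum_{s=1}^la_s\otimes H_s,\qquad
\lambda_+=\inf_{m\succ0}\lambda_{\max}\Big(a_0+m^{-1}+\sum_{s=1}^l a_sma_s\Big).
\]
Then, with $\sigma^2=\|\sum_{s\ge1} a_s^2\|$, for $0\le u\le1$ and $q\ge0$,
\[
\E T^0(\lambda_++2\sigma u)\le Cd\,e^{-cnu^{3/2}},\qquad
\E T^q(\lambda_+)\le C_q\,d\,\sigma^qn^{-2q/3}.
\]
The constants do not depend on $d$, $l$, $n$ or the coefficients.
\end{cor}

\textit{Remarks.}
1. The count and the tail sums are sharp up to constants. Let $X$ be block diagonal, with $d$ independent GUE blocks of size $n$. This falls under both parts of the corollary, with $\sigma=1$, $v^2=1/n$ and $N=dn$. Theorem 1 of \citet{J18} gives $\E T^q(2)\sim c_qd\,n^{-2q/3}$.

2. Suppose that \eqref{eq:B} holds at $\lambda=\lambda_+$ with $\|M\|=O(1/\sigma)$, and that $v^2=O(\sigma^2/N)$. Since $\|B^{-1}\|\le\|M\|$, we get $\E T^q(\lambda_+)=O(\sigma^qN^{-2q/3})$. This needs neither a lower bound on the covariance nor decay of correlations.

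3. At $\lambda_+$ the parameter cannot in general be taken to be $v^2/\sigma^2$. Let $X$ be the direct sum of an $n\times n$ GUE matrix and an independent matrix $\operatorname{diag}(3+g_j/\sqrt n)_{j\le n}$. Then $Nv^2/\sigma^2=2$ and $\lambda_+=3+2/\sqrt n$, but $\E T^0(\lambda_+)\ge n\Pr(g_1>2)$.

\begin{proof}[Proof of Corollary \ref{cor:ex}]
(a) Put $A'_\alpha=Q^{1/2}A_\alpha B^{-1/2}$, $y_\alpha=B^{1/2}x_\alpha$ and $Y_{ijk}=\sum_\alpha(A'_\alpha)_{ij}\overline{y_\alpha(k)}$. The sum on the left of \eqref{eq:cross} equals $\sum_{ijk}\overline{Y_{ijk}}\,Y_{ikj}$. Its modulus is therefore at most
\[
\sum_{ijk}|Y_{ijk}|^2=\sum_k\Big\|\sum_\alpha\overline{y_\alpha(k)}A'_\alpha\Big\|_2^2\le v^2\|Q\|\,\|B^{-1}\|\sum_\alpha|y_\alpha|^2 .
\]
When $A_0=0$, take $M=I/\sigma$ and $\lambda=2\sigma$.

(b) Let $\cA$ consist of the matrices $b\otimes I$. Then $S(b\otimes I)=\sum a_sba_s\otimes I$, so for every $\lambda>\lambda_+$ some $M\in\cA$ satisfies \eqref{eq:B}.

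Write $H=\sum_ig_i\Gamma_i$; its covariance has norm at most $2/n$. By the computation in (a), the Hermitian form $\tau(y,y')=\sum_{ij}\ip{\Gamma_iy_j}{\Gamma_jy'_i}$ has norm at most $2/n$. This remains true after tensoring with $I_d$. Index the vectors in \eqref{eq:cross} as $x_{tj}$, let $Q=b\otimes I$, and put $y^{st}_j=(b^{1/2}a_s\otimes I)x_{tj}$. The sum in \eqref{eq:cross} is $\sum_{s,t}\tau(y^{st},y^{ts})$, whose modulus is at most
\[
\frac2n\sum_{s,t,j}|y_j^{st}|^2=\frac2n\sum_{t,j}\ip{x_{tj}}{S(Q)x_{tj}}\le\frac2n\sum_{t,j}\ip{x_{tj}}{Bx_{tj}}.
\]
So $\eps=2/n$ is admissible, and $N\eps=2d$. Apply the theorem and let $\lambda\downarrow\lambda_+$.
\end{proof}

We turn to the proof of Theorem \ref{thm:gauss}. Let $\cH$ be the space of square integrable $\C^N$-valued functions of $(g_\alpha)$, with inner product $\E\ip ff$, which we again write as $\ip ff$. Let $\cH_k$ be its $k$th Hermite chaos, called level $k$. Then $\cH_0=\C^N$, and deterministic matrices preserve each level. Since $g_\alpha=\partial_\alpha+\partial_\alpha^*$, multiplication by $W$ has the form
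\begin{equation}\label{eq:three}
W=D+\Lambda+D^*,\qquad D^*\cH_k\subset\cH_{k+1},\qquad\Lambda\cH_k\subset\cH_k,
\end{equation}
with $D=\sum A_\alpha\partial_\alpha$ and $\Lambda=0$. The relation $\partial_\alpha\partial_\beta^*=\delta_{\alpha\beta}+\partial_\beta^*\partial_\alpha$ gives
\[
\ip{D^*f}{QD^*f}=\ip f{S(Q)f}+\sum_{\alpha,\beta}\ip{A_\alpha\partial_\beta f}{QA_\beta\partial_\alpha f}.
\]
Apply \eqref{eq:cross} pointwise, and use $\sum\partial_\alpha^*\partial_\alpha=k$ on $\cH_k$. For $Q\in\cA$ with $0\preceq Q\preceq M$ we obtain
\begin{equation}\label{eq:almost}
\pm\big(DQD^*-S(Q)\big)\preceq3\eps kB,\qquad\pm\Lambda\preceq\eps kB\qquad\text{on }\cH_k .
\end{equation}
The factor $3$ and the self-adjoint term $\Lambda$ are kept for later sections. The three lemmas below make no further use of normality.

For $z\ge1$ define the continued fractions
\[
M_0(z)=0,\qquad M_{j+1}(z)=\big(zB-S(M_j(z))\big)^{-1}.
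\]
By induction and \eqref{eq:B}, they lie in $\cA$ and satisfy $0\preceq M_j(z)\preceq M$. They increase in $j$ and decrease in $z$. The limit $M_*=\lim_jM_j(1)$ satisfies
\[
B^{-1}\preceq M_*\preceq M,\qquad B=M_*^{-1}+S(M_*).
\]
Let $W_K$ be the compression of $W$ to $\cH_0\oplus\dots\oplus\cH_K$. Let $R_K(z)$ be the compression of $(zB-W_K)^{-1}$ to $\cH_0$, an $N\times N$ matrix.

\begin{lem}\label{lem:sandwich}
Let $W$ be any operator satisfying \eqref{eq:three} and \eqref{eq:almost}. If $z\ge1+4\eps K$, then $zB-W_K$ is positive and invertible, and
\[
M_{K+1}(z+4\eps K)\preceq R_K(z)\preceq M_{K+1}(z-4\eps K).
\]
\end{lem}

\begin{proof}
Eliminate the levels from the top. The inverses of the successive Schur complements are
\[
R^{(K+1)}=0,\qquad R^{(k)}=\big(zB-\Lambda-DR^{(k+1)}D^*\big)^{-1}\quad\text{on }\cH_k .
\]
Put $z_\pm=z\pm4\eps K$. Suppose that $M_j(z_+)\preceq R^{(k+1)}\preceq M_j(z_-)$ with $j=K-k$, as is true for $k=K$. Applying \eqref{eq:almost} with $Q=M_j(z_\pm)$ gives
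\[
z_-B-S(M_j(z_-))\preceq zB-\Lambda-DR^{(k+1)}D^*\preceq z_+B-S(M_j(z_+)).
\]
The left side dominates $M^{-1}$. Inverting gives the hypothesis for $R^{(k)}$. Thus all the Schur complements are positive and invertible, and $R^{(0)}=R_K(z)$.
\end{proof}

The next lemma is a square root bound at the edge which holds for every $S$ and $B$ as above. The inequality $\|S\|\le1$ in its proof is a form of the bound on the saturated self-energy in \citet{AEK}.

\begin{lem}\label{lem:root}
For $u\ge0$ and $j\ge0$,
\[
\Tr B\big(M_*-M_j(1+u)\big)\le2N\Big(\sqrt{2u}+\frac1{j+1}\Big).
\]
\end{lem}

\begin{proof}
Replace $A_\alpha$ and $B$ by $M_*^{1/2}A_\alpha M_*^{1/2}$ and $M_*^{1/2}BM_*^{1/2}$. Then $M_j$ becomes $M_*^{-1/2}M_jM_*^{-1/2}$ and the trace is unchanged. So we may assume that $M_*=I$ and $B=I+S(I)$. With $\psi(x)=x/(1+x)$, the matrices $\Delta_j=I-M_j(1+u)\succeq0$ satisfy
\begin{equation}\label{eq:Delta}
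\Delta_0=I,\qquad\Delta_{j+1}=\psi\big(uB+S(\Delta_j)\big).
\end{equation}

The map $S$ is self-adjoint on Hermitian matrices with the Hilbert--Schmidt inner product. We claim that its norm $\varrho$ is at most $1$. Since $S$ preserves positivity, $|\Tr YS(Y)|\le\Tr|Y|S(|Y|)$ for Hermitian $Y$. Hence $S(P)=\varrho P$ for some $P\succeq0$ with $\|P\|=1$.

Suppose that $\varrho>1$. Take $u=0$ and $\theta=1-1/\varrho$, so that $\Delta_0\succeq\theta P$. If $\Delta_j\succeq\theta P$, then operator monotonicity of $\psi$ gives
\[
\Delta_{j+1}\succeq\psi(\varrho\theta P)\succeq\frac{\varrho\theta}{1+\varrho\theta}P=\theta P .
\]
This contradicts $\Delta_j\to0$, and the claim follows. In particular $\|B\|_2\le2\sqrt N$.

Return to general $u$ and put $y_j=\|\Delta_j\|_2/\sqrt N$. The function $t\mapsto\psi(\sqrt t)^2$ has derivative $(1+\sqrt t)^{-3}$, so it is concave. Jensen's inequality, applied to the eigenvalues in \eqref{eq:Delta}, gives
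\[
y_0=1,\qquad y_{j+1}\le\psi(2u+y_j).
\]
The function $\psi$ is increasing and subadditive. It satisfies $\psi(a^2+a)\le a$ and $\psi(1/(j+1))=1/(j+2)$. With $a=\sqrt{2u}$, induction yields $y_j\le\sqrt{2u}+1/(j+1)$. Finally, $\Tr B\Delta_j\le\|B\|_2\|\Delta_j\|_2\le2Ny_j$.
\end{proof}

Let $J=B^{-1/2}WB^{-1/2}$ and $\mu=\E\sum_j\delta_{\lambda_j(J)}$. Let $J_K=B^{-1/2}W_KB^{-1/2}$, and let $\mu_K$ be the sum of the spectral measures of $J_K$ at the standard basis vectors $e_1,\dots,e_N\in\cH_0$. Its Stieltjes transform is
\[
G_K(z)=\int\frac{\mu_K(dx)}{z-x}=\Tr BR_K(z).
\]
If $p$ is a real polynomial of degree at most $K$, then $p(J)e_j=p(J_K)e_j$ by \eqref{eq:three}. Hence
\begin{equation}\label{eq:match}
\int p^2\,d\mu=\int p^2\,d\mu_K .
\end{equation}

\begin{lem}\label{lem:poly}
Let $\delta>0$ and $a\ge1$, and put $z_K=1+\delta K$ and $h_K=z_K/K^2$. Suppose that, for every integer $1\le K\le1/\delta$, the measure $\mu_K$ is supported in $(-z_K,z_K)$ and
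\[
G_K(z_K)-G_K(z_K+h_K)\le aN\big(\sqrt{\delta K}+1/K\big).
\]
Then $\mu[1+u,\infty)\le CaN\delta\exp(-cu^{3/2}/\delta)$ for $0\le u\le1$.
\end{lem}

\begin{proof}
Since $\mu$ has mass $N$, we may assume $\delta\le1$. Let $\mathsf t_K$ be the Chebyshev polynomial of the first kind, and let
\[
\varphi_K(y)=\frac{1-\mathsf t_K(y)}{K^2(1-y)},
\]
a polynomial of degree $K-1$. On $[-1,1]$ we have
\[
0\le\varphi_K(y)\le\min\Big\{1,\frac2{K^2(1-y)}\Big\}\le\frac3{1+K^2(1-y)} .
\]
On $[1,\infty)$ the polynomial $\varphi_K$ is nondecreasing and at least $1$. Taylor's formula, with $|\mathsf t_K''|\le K^4/3$ on $[-1,1]$, gives $\varphi_K\ge5/6$ on $[1-K^{-2},1]$.

Suppose that $\frac12\delta^{-1/3}\le K\le1/\delta$, so that $h_K\le2/K^2$. By \eqref{eq:match},
\begin{equation}\label{eq:phi}
\begin{split}
\int\varphi_K(x/z_K)^2\,\mu(dx)&\le9h_K^2\int\frac{\mu_K(dx)}{(z_K+h_K-x)^2}\\
&\le9h_K\big[G_K(z_K)-G_K(z_K+h_K)\big]\\
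&\le18aN\big(\delta^{1/2}K^{-3/2}+K^{-3}\big)\le CaN\delta .
\end{split}
\end{equation}
First take $K=\lfloor\delta^{-1/3}\rfloor$. For $x\ge1$ we have $x/z_K\ge1-\delta K\ge1-K^{-2}$. Thus $\mu[1,\infty)\le CaN\delta$, which proves the lemma for $u\le4\delta^{2/3}$.

For larger $u$ take $K=\lfloor u/(2\delta)\rfloor$, so that $K\ge u/(4\delta)\ge\delta^{-1/3}$. For $x\ge1+u$ we have $x/z_K\ge1+u/3=\cosh\theta$, where $c\sqrt u\le\theta\le1$. Therefore
\[
\varphi_K(x/z_K)\ge\Big(\frac{\sinh(K\theta/2)}{K\sinh(\theta/2)}\Big)^2\ge c\,e^{cK\sqrt u},
\]
and \eqref{eq:phi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Take $\delta=4\eps$ and $1\le K\le1/\delta$. Lemma \ref{lem:sandwich}, applied to $W$ and to $-W$, places the spectrum of $J_K$ in $(-z_K,z_K)$. With Lemma \ref{lem:root}, it also gives
\begin{align*}
G_K(z_K)-G_K(z_K+h_K)&\le\Tr B\big(M_*-M_{K+1}(1+2\delta K+h_K)\big)\\
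&\le6N\big(\sqrt{\delta K}+1/K\big).
\end{align*}
By Lemma \ref{lem:poly} and Sylvester's law of inertia, for $0\le u\le1$,
\begin{equation}\label{eq:mult}
\E\,\#\{\text{positive eigenvalues of }W-(1+u)B\}\le CN\eps\,e^{-cu^{3/2}/\eps}.
\end{equation}

To obtain an additive shift, put
\[
W'=(1+u)W,\qquad M'=(M^{-1}+u\sigma I)^{-1},\qquad B'=B+2\sigma uI .
\]
For scalars $m>0$, Cauchy--Schwarz gives $(1+u)^2\le(m+u/\sigma)(m^{-1}+u\sigma)$. Hence $(1+u)^2M'\preceq M+(u/\sigma)I$, and
\[
(M')^{-1}+(1+u)^2S(M')\preceq M^{-1}+S(M)+2\sigma uI\preceq B'.
\]
Also $M'\preceq M$ and $B'\succeq B$. So $(\lambda+2\sigma u,M',4\eps)$ is admissible for $A_0+W'$. Since
\[
W'-(1+u)B'=(1+u)\big(X-(\lambda+2\sigma u)I\big),
\]
part (a) follows from \eqref{eq:mult} for $W'$.

For (b), the case $q=0$ is contained in (a). For $q>0$, write $\nu(u)=\E T^0(\lambda+2\sigma u)$, so that
\[
\E T^q(\lambda)=q(2\sigma)^q\int_0^\infty u^{q-1}\nu(u)\,du .
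\]
By (a), the integral over $[0,1]$ is at most $C_qN\eps^{1+2q/3}$. For $u\ge1$ we use the bound $\E\Tr e^{\theta W}\le Ne^{\theta^2\sigma^2/2}$ for Gaussian series \citep{T12}. As $B\succ0$, it gives $\nu(u)\le Ne^{-2u^2}$. Taking the geometric mean with $\nu(u)\le\nu(1)$,
\[
\nu(u)\le CN\sqrt\eps\,e^{-c/\eps}e^{-u^2}\le C_qN\eps^{1+2q/3}e^{-u^2},
\]
and (b) follows.
\end{proof}

\section{The case of independent summands}\label{sec:sums}

Let $X=A_0+W$ with $W=\sum_iZ_i$, a finite sum of independent, centered, bounded Hermitian matrices. Admissibility is defined through the Gaussian matrix with the same mean and covariance.

\begin{thm}\label{thm:sums}
Let $(\lambda,M,\eps)$ be admissible. Suppose that either
\begin{enumerate}
\item[(i)] $Z_i=\xi_iA_i$, with deterministic $A_i$ and uniform random signs $\xi_i$; or
\item[(ii)] $\pm Z_i\preceq\eps B$ almost surely and $\E Z_iMZ_i\preceq\eps B$, for every $i$.
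\end{enumerate}
Then \eqref{eq:main} holds. In particular, if $A_0=0$ and $\|Z_i\|\le L$, it holds with $\lambda=2\sigma$ and $\eps=v^2/\sigma^2+L/\sigma$.
\end{thm}

\textit{Remark.} In the last case, if $N\ge2$ and $\eps\log N\le c$, then
\[
\|W\|\le2\sigma+C\sigma(\eps\log N)^{2/3}
\]
with probability at least $1-1/N$. The contribution of $L$ is $\sigma^{1/3}(L\log N)^{2/3}$. The principle of \citet{BvH24}, which covers the whole spectrum, gives $\sigma^{2/3}L^{1/3}(\log N)^{2/3}$.

\begin{proof}
Realize the summands on a product space. Let $E_i$ integrate out the $i$th coordinate and put $F_i=1-E_i$. We use the Hoeffding decomposition: $\cH_\Gamma$ is the range of $\prod_{i\in\Gamma}F_i\prod_{i\notin\Gamma}E_i$, and $\cH_k=\bigoplus_{|\Gamma|=k}\cH_\Gamma$. Thus $\sum F_i=k$ on $\cH_k$. Since $E_iZ_iE_i=0$, the form \eqref{eq:three} holds with
\[
D^*=\sum_iZ_iE_i,\qquad\Lambda=\sum_iF_iZ_iF_i .
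\]

We check \eqref{eq:almost}. In case (i), $\Lambda=0$. In case (ii), $\pm\Lambda\preceq\eps kB$ on $\cH_k$. Put $S_i(Q)=\E Z_iQZ_i$. In both cases $S_i(M)\preceq\eps B$; in case (i) this is \eqref{eq:cross} with one nonzero vector.

Write $Z_i=\sum_{\alpha\in\mathcal I_i}\phi_\alpha A_\alpha$, where the $\phi_\alpha$ are real, centered, orthonormal functions of the $i$th coordinate and the index sets $\mathcal I_i$ are disjoint. For $\alpha\in\mathcal I_i$ let $\ell_\alpha f=E_i(\phi_\alpha f)$, so that $D=\sum A_\alpha\ell_\alpha$. If $\alpha,\beta\in\mathcal I_i$, then $\ell_\alpha\ell_\beta^*=\delta_{\alpha\beta}E_i$. If they belong to different summands, then $\ell_\alpha\ell_\beta^*=\ell_\beta^*\ell_\alpha$. Hence, for $f\in\cH_k$,
\begin{align*}
\ip{D^*f}{QD^*f}-\ip f{S(Q)f}
={}&\sum_{\alpha,\beta}\ip{A_\alpha\ell_\beta f}{QA_\beta\ell_\alpha f}-\sum_i\ip{F_if}{S_i(Q)F_if}\\
&-\sum_i\sum_{\alpha,\beta\in\mathcal I_i}\ip{A_\alpha\ell_\beta f}{QA_\beta\ell_\alpha f}.
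\end{align*}
Bessel's inequality gives $\sum_{\alpha\in\mathcal I_i}\ell_\alpha^*\ell_\alpha\preceq F_i$. Each of the three terms is therefore at most $\eps k\ip f{Bf}$ in modulus. For the first, use \eqref{eq:cross}. For the second, use $S_i(Q)\preceq\eps B$. For the third, Cauchy--Schwarz bounds the inner sum by $\sum_{\beta\in\mathcal I_i}\ip{\ell_\beta f}{S_i(Q)\ell_\beta f}$. This proves \eqref{eq:almost}.

The proof of Theorem \ref{thm:gauss}(a) now applies, since (i) and (ii) persist for $W'$, $M'$ and $B'$ with $4\eps$ in place of $\eps$. For the last statement take $M=I/\sigma$ and use Corollary \ref{cor:ex}(a). Condition (ii) holds if $L\le\sigma$. Otherwise $\eps>1$ and the bound is trivial.
\end{proof}

\section{The case of independent entries}\label{sec:entries}

For a Wigner matrix with bounded entries, $L/\sigma$ is of order $N^{-1/2}$, so Theorem \ref{thm:sums}(ii) does not give a bounded count. The loss comes from $\Lambda$, which carries the third moments. For independent entries it can be removed.

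\begin{thm}\label{thm:entries}
Let $X=W$ be Hermitian with independent centered entries $W_{xy}$, $x\le y$, such that $|W_{xy}|\le L$. Put $s_{xy}=\E|W_{xy}|^2$. Suppose that positive numbers $\lambda$, $\kappa$ and $m_1,\dots,m_N$ satisfy
\[
m_x^{-1}+\sum_ys_{xy}m_y\le\lambda,\qquad\lambda m_x\le\kappa\qquad\text{for all }x .
\]
Then, with $\eps=L^2/\lambda^2$ and constants depending only on $\kappa$,
\[
\E T^0\big(\lambda(1+u)\big)\le C_\kappa N\eps\exp(-c_\kappa u^{3/2}/\eps),\qquad0\le u\le1 .
\]
One may always take $m_x=1/\sigma$, $\lambda=2\sigma$ and $\kappa=2$.
\end{thm}

\textit{Remark.} Applying the last choice to $\pm W$ gives, with absolute constants,
\[
\Pr\big(\|W\|>2\sigma+L^{4/3}\sigma^{-1/3}t\big)\le C\,\frac{NL^2}{\sigma^2}\,e^{-ct^{3/2}},\qquad0\le t\le(\sigma/L)^{4/3}.
\]
This is the self-adjoint case of the small deviation inequality conjectured in Section 1.2.3 of \citet{BvHx}. It applies, for example, to the centered adjacency matrix of any random graph with independent edges.

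\begin{proof}
Scale so that $\lambda=1$ and $B=I$. Then $1\le m_x\le\kappa$ and $\sum_ys_{xy}\le1$. Constants in this proof depend on $\kappa$. We may assume that $L$ is small, since otherwise the bound is trivial.

Use the decomposition of Section \ref{sec:sums}, with one summand for each edge or loop $\{x,y\}$. Let $\cA$ be the diagonal matrices and $M=\operatorname{diag}(m_x)$. We have $v^2\le2L^2$ and $S_i(M)\preceq\kappa L^2I$. By Corollary \ref{cor:ex}(a) and the last proof, the first inequality in \eqref{eq:almost} holds with $\eps_0=2\kappa L^2$. So Lemma \ref{lem:sandwich} applies to the operator $W^\circ=D+D^*$. The matrix $M_*$ is diagonal, with $I\preceq M_*\preceq\kappa I$.

Let $K\ge1$ and $f=f_0+\dots+f_K$ with $f_k\in\cH_k$, and set $f_{K+1}=0$. Define
\[
\rho_k=f_k-M_*D^*f_{k-1},\qquad
\cE_0(f)=\ip{f_0}{M_*^{-1}f_0},\qquad
\cE(f)=\sum_{k=1}^{K+1}\ip{\rho_k}{M_*^{-1}\rho_k}.
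\]
Expand the squares, and use $I=M_*^{-1}+S(M_*)$ and \eqref{eq:almost}. This gives
\begin{equation}\label{eq:ground}
\big|\ip f{(I-W^\circ)f}-\cE_0(f)-\cE(f)\big|\le3\eps_0K\|f\|^2 .
\end{equation}
The main step is to show that, for some constant $C_0$,
\begin{equation}\label{eq:Lam}
|\ip f{\Lambda f}|\le\tfrac12\cE(f)+C_0L\,\cE_0(f)+C_0L^2K\|f\|^2 .
\end{equation}

Regard each index set $\Gamma$ as a graph on $\{1,\dots,N\}$, with degrees $d_\Gamma(x)$ in which a loop counts twice. The vector $f$ has orthogonal components $f_\Gamma(x)$, indexed by a graph and a coordinate. Define three projections by the components that they keep:
\begin{itemize}
\item $P_0$ keeps those with $d_\Gamma(x)=0$;
\item $P_1$ keeps those for which $x$ is an end of an edge of $\Gamma$ whose two ends both have degree one;
\item $P_2$ keeps those with $d_\Gamma(x)\ge2$.
\end{itemize}
They commute with $M_*$ and preserve the levels.

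On $\cH_\Gamma$, the operator $\Lambda$ is the compression of $\sum_{i\in\Gamma}Z_i$. The Hilbert--Schmidt norm of this matrix is at most $L\sqrt{2|\Gamma|}$. Its restriction to vertices of degree at most one consists of disjoint edges, and has norm at most $L$. Therefore
\begin{equation}\label{eq:Lam1}
|\ip f{\Lambda f}|\le2L\sqrt{2K}\,\|P_2f\|\,\|f\|+L\|P_1f\|^2 .
\end{equation}

Next we use the formula
\[
(D^*f)_\Gamma(x)=\sum_{y:\,\{x,y\}\in\Gamma}W_{xy}\,f_{\Gamma\setminus\{\{x,y\}\}}(y).
\]
In each term the two factors are independent. The formula shows that $P_0D^*=0$. A component kept by $P_1$ has a single term, in which $y$ has degree zero once the edge is removed. As $\sum_xs_{xy}\le1$, this gives $\|P_1D^*f\|\le\|P_0f\|$.

For $P_2$, apply Cauchy--Schwarz to the sum, which has at most $d_\Gamma(x)$ terms. Let $\Gamma'$ be the graph with $\{x,y\}$ removed. If $d_\Gamma(x)\ge2$, then $d_\Gamma(x)\le2d_{\Gamma'}(x)+2\cdot1_{x=y}$. Hence
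\[
\|P_2D^*f_k\|^2\le\sum_{|\Gamma'|=k}\sum_y\|f_{\Gamma'}(y)\|^2\sum_xs_{xy}\big(2d_{\Gamma'}(x)+2\cdot1_{x=y}\big)\le(4k+2)L^2\|f_k\|^2 .
\]

Put $\rho=\rho_1+\dots+\rho_K$, so that $\|\rho\|^2\le\kappa\,\cE(f)$. From $f_k=M_*D^*f_{k-1}+\rho_k$ we obtain
\begin{gather*}
\|P_0f\|\le\|f_0\|+\|\rho\|,\qquad
\|P_1f\|\le\|\rho\|+\kappa\|P_0f\|,\\
\|P_2f\|\le\|\rho\|+2\kappa L\sqrt K\,\|f\| .
\end{gather*}
Insert these in \eqref{eq:Lam1}, and use
\[
2L\sqrt{2K}\,\|\rho\|\,\|f\|\le\tfrac14\cE(f)+8\kappa L^2K\|f\|^2 .
\]
The remaining term $CL\|\rho\|^2$ is at most $\frac14\cE(f)$ for small $L$. This proves \eqref{eq:Lam}.

It remains to check the hypotheses of Lemma \ref{lem:poly}, with $\delta=4\eps_0+C_0L^2$ and $K\le1/\delta$. By \eqref{eq:ground} and \eqref{eq:Lam},
\[
\ip f{(z_K-W)f}\ge(1-C_0L)\cE_0(f)+\eps_0K\|f\|^2 .
\]
Applied to $\pm W$, this places the spectrum of $W_K$ in $(-z_K,z_K)$. Recall that $\ip{w}{R_K(z)^{-1}w}$ is the minimum of $\ip f{(z-W)f}$ over $f$ with $f_0=w$. So the same inequality gives
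\begin{equation}\label{eq:Rup}
R_K(z_K)\preceq(1-C_0L)^{-1}M_* .
\end{equation}

In the other direction, put $z'=1+3\delta K+h_K$. By \eqref{eq:ground} and \eqref{eq:Lam},
\begin{align*}
\ip f{(z_K+h_K-W)f}&\le(1+C_0L)\cE_0(f)+\tfrac32\cE(f)+(2\delta K+h_K)\|f\|^2\\
&\le\tfrac32\ip f{(z'-W^\circ)f}-\big(\tfrac12-C_0L\big)\cE_0(f).
\end{align*}
Write $R=R_K(z_K+h_K)$ and $\widetilde M=M_{K+1}(z'+\delta K)$. Minimize with $f_0$ fixed, and apply Lemma \ref{lem:sandwich} to $W^\circ$:
\[
R^{-1}-M_*^{-1}\preceq\tfrac32\big(\widetilde M^{-1}-M_*^{-1}\big)+C_0LM_*^{-1}.
\]
The matrices $\widetilde M\succeq I/7$ and $M_*\succeq I$ are diagonal, so $\widetilde M^{-1}-M_*^{-1}\preceq7(M_*-\widetilde M)$. Moreover, $(M_*-R)R^{-1}(M_*-R)\succeq0$ gives $M_*-R\preceq M_*(R^{-1}-M_*^{-1})M_*$. Combining these with \eqref{eq:Rup}, Lemma \ref{lem:root} and $L\le\sqrt{\delta K}$,
\[
G_K(z_K)-G_K(z_K+h_K)\le C\Tr(M_*-\widetilde M)+CNL\le CN\big(\sqrt{\delta K}+1/K\big).
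\]
Lemma \ref{lem:poly} now gives the theorem.
\end{proof}

\section{Application to covariance estimation}\label{sec:app}

In the spiked model of \citet{DGJ}, an eigenvalue shrinkage estimator is compared with a version that knows the number $r$ of spikes. \citet{J18} controls the difference for white Gaussian noise. We extend this control to dependent or non-Gaussian noise.

Let $Y$ be a real centered $p\times n$ noise matrix, with $\gamma=p/n\in[\gamma_0,1/\gamma_0]$ and
\begin{equation}\label{eq:white}
\E YY^\top\preceq nI_p,\qquad\E Y^\top Y\preceq pI_n .
\end{equation}
Suppose that one of the following holds:
\begin{enumerate}
\item[(G)] the entries of $Y$ are jointly Gaussian, with covariance matrix of norm at most $b^2$;
\item[(E)] the entries of $Y$ are independent and bounded in modulus by $b$.
\end{enumerate}
Let the data be any random matrix $\check Y$ with $\operatorname{rank}(\check Y-Y)\le r$. This includes an additive signal of rank $r$, and also $\check Y=\Sigma^{1/2}Y$ with $\Sigma-I$ of rank $r$. Let $\check\lambda_1\ge\dots\ge\check\lambda_p$ be the eigenvalues of $n^{-1}\check Y\check Y^\top$.

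\begin{cor}\label{cor:app}
Under these assumptions, for $q\ge0$,
\[
\E\sum_{j>r}\big(\check\lambda_j-(1+\sqrt\gamma)^2\big)_+^q\le C(q,b,\gamma_0)\,n^{-2q/3},
\]
where for $q=0$ the sum counts the positive terms.
\end{cor}

\begin{proof}
Take $N=p+n$ and
\[
W=n^{-1/2}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad
M=\begin{pmatrix}\gamma^{-1/2}I_p&0\\0&I_n\end{pmatrix},\qquad\lambda=1+\sqrt\gamma .
\]
Then \eqref{eq:white} gives \eqref{eq:B}. In case (G) we have $v^2\le2b^2/n$, and Theorem \ref{thm:gauss}(b) with Corollary \ref{cor:ex}(a) yields $\E T^q(\lambda)\le Cn^{-2q/3}$ for $W$.

In case (E), the same bound follows by integrating Theorem \ref{thm:entries}, with $L=b/\sqrt n$. The range $u>1$ is negligible, because $\E T^0(2\lambda)\le Ce^{-cn}$ and $\|W\|\le b\sqrt p$.

The positive eigenvalues of $W$ are the nonzero singular values $s_j$ of $Y/\sqrt n$, and Weyl's inequality gives $\check\lambda_{j+r}\le s_j^2$. Since $(s^2-\lambda^2)_+=2\lambda(s-\lambda)_++(s-\lambda)_+^2$, the bounds for $q$ and $2q$ give the result.
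\end{proof}

With $q=0$, the rule that keeps every eigenvalue above the Marchenko--Pastur edge exceeds the true rank by a bounded amount in expectation.

Next let $\hat\Sigma_\eta$ be obtained by replacing each $\check\lambda_j$ by $\eta(\check\lambda_j)$, keeping the eigenvectors. Let $\hat\Sigma_{\eta,r}$ do so for $j\le r$ and use the value $1$ for $j>r$. Suppose that, for some $0<\alpha\le1$,
\[
|\eta(x)-1|\le C(t^\alpha+t),\qquad t=\big(x-(1+\sqrt\gamma)^2\big)_+ .
\]
Corollary \ref{cor:app} then gives, for every $q>0$,
\[
\E\Tr\big|\hat\Sigma_\eta-\hat\Sigma_{\eta,r}\big|^q=O(n^{-2\alpha q/3}).
\]
This is the order that Johnstone's tail sums give for white Gaussian noise. It measures the cost of not knowing $r$, and does not say which shrinker is optimal for the more general noise.

\section{Final remarks}

The proofs give no limiting distribution, and the absolute constants are far larger than the values $0.031$ and $0.17$ of the classical ensembles. It would be interesting to know the best constant in the bound $Cd$ of Corollary \ref{cor:ex}(b).

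The parameter $\eps$ is a maximum over directions, and the bounds need not be sharp for a given matrix. In particular they deteriorate for data matrices as $p/n\to0$. For this reason we do not obtain the rectangular form of the conjecture of \citet{BvHx} uniformly in the aspect ratio.

Finally, Lemma \ref{lem:sandwich} relies on the positivity of $M$. It therefore treats the upper edge and, by a change of sign, the lower edge. Counting eigenvalues in interior gaps at this level of generality would need a different argument.

\begin{thebibliography}{99}

\bibitem[Ajanki et al.(2019)]{AEK}
O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger.
Stability of the matrix Dyson equation and random matrices with correlations.
\emph{Probab. Theory Related Fields} 173, 293--373, 2019.

\bibitem[Alt et al.(2020)]{AEKS}
J.~Alt, L.~Erd\H{o}s, T.~Kr\"uger and D.~Schr\"oder.
Correlated random matrices: band rigidity and edge universality.
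\emph{Ann. Probab.} 48, 963--1001, 2020.

\bibitem[Bandeira et al.(2023)]{BBvH}
A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel.
Matrix concentration inequalities and free probability.
\emph{Invent. Math.} 234, 419--487, 2023.

\bibitem[Bandeira et al.(2024)]{BCSvH}
A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van Handel.
Matrix concentration inequalities and free probability II. Two-sided bounds and applications.
arXiv:2406.11453, 2024.

\bibitem[Brailovskaya and van Handel(2024a)]{BvH24}
T.~Brailovskaya and R.~van Handel.
Universality and sharp matrix concentration inequalities.
\emph{Geom. Funct. Anal.} 34, 1734--1838, 2024.

\bibitem[Brailovskaya and van Handel(2024b)]{BvHx}
T.~Brailovskaya and R.~van Handel.
Extremal random matrices with independent entries and matrix superconcentration inequalities.
arXiv:2401.06284, 2024.

\bibitem[Chen et al.(2024)]{CGvH}
C.-F. Chen, J.~Garza-Vargas and R.~van Handel.
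A new approach to strong convergence II. The classical ensembles.
arXiv:2412.00593, 2024.

\bibitem[Collins and Yamagishi(2026)]{CY26}
B.~Collins and Y.~Yamagishi.
A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums.
arXiv:2606.21137, 2026.

\bibitem[Donoho et al.(2018)]{DGJ}
D.~L. Donoho, M.~Gavish and I.~M. Johnstone.
Optimal shrinkage of eigenvalues in the spiked covariance model.
\emph{Ann. Statist.} 46, 1742--1778, 2018.

\bibitem[Haagerup and Pisier(1993)]{HP93}
U.~Haagerup and G.~Pisier.
Bounded linear operators between $C^*$-algebras.
\emph{Duke Math. J.} 71, 889--925, 1993.

\bibitem[Hora and Obata(2007)]{HO07}
A.~Hora and N.~Obata.
\emph{Quantum Probability and Spectral Analysis of Graphs}. Springer, 2007.

\bibitem[Johnstone(2018)]{J18}
I.~M. Johnstone.
Tail sums of Wishart and Gaussian eigenvalues beyond the bulk edge.
\emph{Aust. N. Z. J. Stat.} 60, 65--74, 2018. arXiv:1704.06398.

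\bibitem[Ledoux(2007)]{Le07}
M.~Ledoux.
Deviation inequalities on largest eigenvalues.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1910, 167--219. Springer, 2007.

\bibitem[Lehner(1999)]{L99}
F.~Lehner.
Computing norms of free operators with matrix coefficients.
\emph{Amer. J. Math.} 121, 453--486, 1999.

\bibitem[Sodin(2007)]{S07}
S.~Sodin.
Random matrices, nonbacktracking walks, and orthogonal polynomials.
\emph{J. Math. Phys.} 48, 123503, 2007.

\bibitem[Tropp(2012)]{T12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12, 389--434, 2012.

\bibitem[Tropp(2018)]{T18}
J.~A. Tropp.
Second-order matrix concentration inequalities.
\emph{Appl. Comput. Harmon. Anal.} 44, 700--736, 2018.

\end{thebibliography}

\end{document}
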